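# Fundamental Limits of Learning from Real-Valued Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for learning under information constraints count the bits that an algorithm extracts from its data. The algorithms themselves extract real numbers, such as gradients, projections and moments, and one real number can encode an entire dataset. We show that the lower bounds survive exact real arithmetic, provided that the data contain some Gaussian noise and the messages are polynomials of the data. Any $b$ polynomials of degree $k$ carry only $O(bk\log(2+1/\sigma))$ bits about a vector with independent bounded coordinates under noise of level $\sigma$. This holds in every dimension, for arbitrary coefficients and an arbitrary decoder. As a consequence, we determine up to constants the sample complexity of Shamir's hide-and-seek problem with real messages and small noise. We also obtain lower bounds for online learning with polynomial feedback, stochastic optimization and distributed sparse PCA. In contrast, the quadratic memory lower bound for sparse PCA fails over the reals.

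## 1 Introduction

A learning algorithm often keeps only a short summary of each example or batch of examples. Shamir [20] showed that this alone has a statistical price, whatever the summary means. If only $b$ bits are kept from each $d$-dimensional instance, then finding a coordinate with bias $\rho$ takes $\Omega(d/(b\rho^2))$ instances, whereas $O(\log(d)/\rho^2)$ suffice without the constraint. However, in the settings that motivate this result, the summary is usually a real vector:

- *Distributed learning:* each machine sends a gradient, or a sketch of its local covariance matrix.
- *Stochastic optimization:* each random matrix is accessed through a few matrix-vector products.
- *Partial feedback:* the learner sees a few measurements of each loss vector.

A footnote in [20] deals with real measurements by assuming that they are discretized. This assumption has real content. The linear form $\sum_j 2^{-j}x_j$ determines a Boolean vector $x$. Even for noisy data, rounding can destroy information. The pair $(x_1,\ x_1^2+\epsilon x_2)$ reveals $x_2$ for every $\epsilon\neq0$, but rounding it to any fixed precision hides $x_2$ when $\epsilon$ is small. With many messages, far more intricate cancellations are possible. Can an algorithm with exact arithmetic use them to escape the lower bounds?

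We answer this question for messages that are polynomials of noisy data. Our main result is that $b$ polynomials of degree $k$ carry, up to constants, no more information than $bk$ linear measurements can. It has the following consequences:

- For hide-and-seek with a small Gaussian perturbation of level $\sigma$, the sample complexity is
$$\Theta\left(\frac{d}{\rho^2\,bk\log(1/\sigma)}\right).$$
Thus exact arithmetic improves on the bound of [20] by a factor of $k\log(1/\sigma)$, and by no more.
- A protocol with such messages can be simulated exactly by one that sends few bits. Known communication lower bounds therefore transfer to real messages. For Gaussian data, no perturbation has to be added.
- Prediction with expert advice from $b$ exact polynomial measurements per round has regret $\tilde\Omega(\sqrt{dT/(bk)})$.
- The memory lower bound of [20] for sparse PCA does not transfer. A nearly linear number of real registers, updated by polynomials of degree five, can retain the whole clean sample.

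### Related Work

The bounds of [20] have been strengthened in several directions, notably to interactive protocols [4] and to Gaussian correlations [8]. These results count bits. For exact *linear* measurements, lower bounds are known in adaptive sensing and sketching [2, 12, 18]. They use the fact that a linear image of a Gaussian is Gaussian, and the case $k=1$ of our main theorem is essentially the channel capacity argument of Price and Woodruff [18]. We are not aware of a comparable bound for nonlinear messages, even quadratic ones.

Real-valued communication has been studied since Abelson [1]; see also [3, 10]. That literature concerns evaluating a function or deciding membership in a set, and it restricts the receiver as well as the sender. Real messages can also be replaced by bits when the receiver has small VC dimension, following [16]. Our receiver is unrestricted, and noise is what limits the information.

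There is a large literature on polynomial images of Gaussian and log-concave measures. For one polynomial, anticoncentration [5] and surface area bounds [13] give good control. The vector case is harder, because the coordinates may be nearly algebraically dependent. Kosov and Zhukova [15] recently obtained dimension-free regularity estimates, in terms of a parameter that excludes approximate relations of degree up to $k^{b-1}$. Our bound needs no such parameter and is linear in $b$.

The proof uses several existing ideas. Random Gaussian spheres extend the random circles of Kane [13]. Martingales on complex fibers were used by Klartag [14] to prove waist inequalities. We also use the heat kernel comparison of Cheng, Li and Yau [7], and a contraction argument in the style of Chen and Eldan [6].

## 2 Polynomial Protocols

Logarithms are natural, and information is measured in nats unless stated otherwise. We write $h$ for differential entropy. The letters $G,G',\ldots$ denote standard Gaussian vectors, independent of everything else. A batch of instances is viewed as one long vector, and $k\ge1$ is an integer.

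**Definition 1 ($(b,k,n,m)$ protocol).** The algorithm receives batches $X^1,\ldots,X^m$, each consisting of $n$ instances in $\mathbb R^d$.

- In round $t$, it chooses a polynomial map $p_t:\mathbb R^{nd}\to\mathbb R^b$ of degree at most $k$. The choice is an arbitrary measurable function of $W^1,\ldots,W^{t-1}$ and a random seed.
- It obtains the exact value $W^t=p_t(X^t)$.
- After $m$ rounds, it returns an arbitrary measurable function of the messages and the seed.

This is the $(b,n,m)$ protocol of [20], with $b$ real numbers in place of $b$ bits. Some examples follow.

- *Online algorithms with $b$ real registers.* The update may depend arbitrarily on the state, and polynomially on the instance. Stochastic gradient descent for least squares and Oja's algorithm have $k=2$.
- *Non-interactive and serial distributed algorithms.* Each machine may send sketches of its empirical moments, or the result of several local power iterations.
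- *Partial feedback.* Coordinates and projections have $k=1$, and squared distances have $k=2$.

Division, normalization, thresholding and any other processing of the $b$ values are free.

## 3 Basic Results

We consider data of the form $X=Y+\sigma G$, and call $Y$ the *clean* vector. The following notion measures its scale.

**Definition 2.** A random vector $Y\in\mathbb R^D$ is *$\kappa$-regular* if, for every $a\in\mathbb R^D$ and $\lambda\ge0$, the tilted measure $e^{\langle a,y\rangle-\lambda\|y\|^2}P_Y(dy)$ is finite and, once normalized, has covariance at most $\kappa^2I$.

Examples are vectors with independent coordinates in $[-\kappa,\kappa]$, Gaussian vectors with covariance at most $\kappa^2I$, and arbitrary vectors with $\|Y\|\le\kappa$.

**Theorem 1.** *Let $Y\in\mathbb R^D$ be $\kappa$-regular, and let $p:\mathbb R^D\to\mathbb R^b$ be any polynomial map of degree at most $k$. Then for all $\sigma>0$,*
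$$I\big(Y;\,p(Y+\sigma G)\big)\ \le\ bk\left(6+\log\left(1+\frac{\kappa^2}{\sigma^2}\right)\right).$$

For comparison, $b$ noisy coordinates of $Y\sim N(0,\kappa^2I)$ carry $\frac b2\log(1+\kappa^2/\sigma^2)$ nats. We first apply the theorem to a perturbed version of the basic problem of [20].

**Definition 3 (Smoothed hide-and-seek).** Under $\Pr_j$, the clean instance $y\in\{-1,1\}^d$ has independent coordinates with $\mathbb E[y_i]=2\rho\,\mathbf 1_{i=j}$. Given $mn$ independent copies of $y+\sigma G$, find $j$.

Without constraints, $O((1+\sigma^2)\log(d)/\rho^2)$ instances suffice.

**Theorem 2.** *Let $\rho\le1/(4n)$. For the estimate $\tilde J$ of any $(b,k,n,m)$ protocol, there is a coordinate $j$ such that*
$${\Pr}_j(\tilde J=j)\ \le\ \frac1d+4\sqrt{\frac{mn\rho^2\,bk\,\big(6+\log(1+\sigma^{-2})\big)}{d}}.$$

Each of the factors $b$, $k$ and $\log(1/\sigma)$ is necessary.

**Theorem 3.** *There is a numerical constant $c>0$ such that if $\sigma\le c/\log(2k)$, then some $(b,k,1,m)$ protocol finds $j$ with probability at least $0.9$, using*
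$$m=O\left(\frac1{\rho^2}\left(\frac{d}{bk\log(1/\sigma)}+\log^2d\right)\right).$$

For $n=1$ and $\sigma$ in this range, the two bounds match up to constants whenever $bk\log(1/\sigma)\le d/\log^2d$. In particular, Theorem 1 is optimal up to constants at these noise levels, for all $b$ and $k$.

Theorem 1 also gives a general reduction from real messages to bits.

**Theorem 4.** *Let the clean batches $Y^1,\ldots,Y^m$ have any joint distribution with $\|Y^t\|\le R$. Consider a $(b,k,n,m)$ protocol run on $X^t=Y^t+\sigma G^t$. There is a public-coin protocol whose output has the same conditional distribution given the clean batches, in which party $t$ sees only $Y^t$ and the earlier messages, and sends $O(bk\log(2+R/\sigma))$ bits in expectation.*

All proofs are in Appendix A. We outline the proof of Theorem 1 for $\sigma=1$. Write $W=p(X)$, and let $J$ be the Jacobian of $p$. Since $I(Y;W)=h(W)-h(W|Y)$, it suffices to show that both entropies are close to $\mathbb E\log J(X)$. This quantity absorbs all the cancellations between the messages, and it drops out of the difference.

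- *The conditional entropy is not much smaller than $\mathbb E\log J(X)$.* By Bézout's theorem, no fiber of $p$ has large Gaussian area.
- *The entropy is not much larger than $\mathbb E\log J(X)$.* This is the main difficulty, because a real fiber can be tiny. A complex fiber cannot, so we move $X$ along its complex fiber by Brownian motion. This leaves $W$ unchanged, and spreads $X$ over the real algebraic set $\{\operatorname{Im}p=0\}$, to which Bézout's theorem applies again.

Running the motion for time $s^2$ has two costs. First, $\mathbb E\log J$ grows by at most about $bk\log s$. Second, a term $I(W;X+sG')$ appears. When $s$ is of order $1+\kappa$, this term is at most half of the information being bounded, and can be moved to the other side.

## 4 Applications

### 4.1 Online Learning with Partial Information

In each of $T$ rounds, a learner picks an action $i_t\in\{1,\ldots,d\}$ and suffers the loss $\ell_{t,i_t}$, where $\ell_t\in[0,1]^d$. Its only feedback is the exact value of $b$ polynomials of $\ell_t$, each of degree at most $k$. It may choose these polynomials using its action and all earlier feedback.

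**Theorem 5.** *There is a numerical constant $c>0$ such that for $d\ge2$ and any such learner, some i.i.d. distribution over loss vectors gives*
$$\max_j\ \mathbb E\left[\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,j})\right]\ \ge\ c\min\left\{T,\sqrt{\frac{dT}{bk\log\log(4d)}}\right\}.$$

Observing $b\le d$ coordinates already gives regret $O(\sqrt{(d/b)T\log d})$ [19]. So in the worst case, no feedback of bounded degree improves on coordinate feedback by more than logarithmic factors.

### 4.2 Stochastic Optimization

Consider the problem from [20] of minimizing $\mathbb E[w^\top Zv]$ over pairs of probability vectors $w,v$, given $m$ copies of a random matrix $Z\in[-1,1]^{d\times d}$. Empirical minimization has error $O(\sqrt{\log(d)/m})$. We show in Appendix A.6 that every $(b,k,1,m)$ protocol has worst-case expected error
$$\Omega\left(\min\left\{1,\frac{d}{\sqrt{m\,bk\log\log(4d)}}\right\}\right).\tag{1}$$
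Thus a method with $O(d)$ real registers, whose updates have bounded degree in $Z$, has error $\tilde\Omega(\min\{1,\sqrt{d/m}\})$ even in exact arithmetic.

### 4.3 Sparse PCA and Detecting Correlations

Suppose the instances are centered Gaussian with unit variances, one unknown pair of coordinates has correlation $\tau>0$, and all other pairs are uncorrelated. Finding the pair is a 2-sparse PCA problem, and $O(\log(d)/\tau^2)$ instances suffice without constraints. Such data already contain Gaussian noise, so we can combine Theorem 4 with the bit lower bound of Dagan and Shamir [8]. The parameter restrictions below come from their result.

**Theorem 6.** *There is a numerical constant $C$ such that the following holds. Let $d\ge3$ and $L=\log(dmn/\tau)$, and suppose that $n\ge Cd^6$ and $\tau\le1/(CL\sqrt{n\log d})$. If a $(b,k,n,m)$ protocol finds every correlated pair with probability at least $0.9$, then*
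$$mn\ \ge\ \frac{d^2}{C\,bk\,\tau^2L^4}.$$

In this regime, a statistically optimal protocol of bounded degree must send $\tilde\Omega(d^2)$ real numbers per machine.

In [20], a communication bound for batches also gives a memory bound, because an online algorithm can process a whole batch and pass on its state. Over the reals, this step raises the degree, and the conclusion is false.

**Theorem 7.** *Suppose that $m$ clean instances lie in $\{-1,0,1\}^d$, and each coordinate is perturbed by at most $1/20$. There is an online algorithm with $O(d\log(2dm))$ real registers, whose updates are polynomials of degree five in the state and the instance, and whose final state determines all the clean instances.*

After rescaling, the hard sparse PCA distribution of [20] is supported on $\{-1,0,1\}^d$. Gaussian noise of level $c/\sqrt{\log(2dm)}$ satisfies the perturbation condition with high probability. So $\tilde O(d)$ real registers give the optimal sample complexity on a problem for which $\tilde\Omega(d^2)$ bits are needed.

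## 5 Discussion and Open Questions

We have shown that for noisy data, a real message of degree $k$ is worth at most about $k$ bits, times the logarithm of the signal-to-noise ratio. The limits on communication and feedback found in [20] therefore hold for polynomial messages of unlimited precision. Memory bounds above the size of an instance, on the other hand, can depend on finite precision.

One open question concerns repeated access to a batch. As in [20], our protocols use each batch once. If the $b$ polynomials are chosen one at a time, depending on the earlier answers for the same batch, then the Jacobian is no longer a polynomial and Lemma 3 does not apply. A bound in that model would cover fully interactive protocols.

A second question is the dependence on $k$ when the noise is as large as the signal, as it is for Gaussian data. In that regime we know Theorem 1 to be tight only for bounded $k$.

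A third is whether the theorem holds for other noise distributions. A version for bounded noise would remove the $\log\log d$ factor from Theorem 5.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

[2] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[3] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

[4] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[6] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

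[7] S.-Y. Cheng, P. Li, and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.*, 1984.

[8] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018. arXiv:1803.01420.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

[10] D. Grigoriev. Probabilistic communication complexity over the reals. *Comput. Complexity*, 2008.

[11] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[12] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[13] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

[14] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.

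[15] E. Kosov and A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516, 2026.

[16] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[17] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

[18] E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[19] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

[20] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014. arXiv:1311.3494.

[21] H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

## A Proofs

The standard facts (F1)–(F5) are stated in Appendix B.

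We identify $\mathbb C^D$ with $\mathbb R^{2D}$, and write $\varphi_s$ for the density of $N(0,s^2I)$ on the ambient real space. Integrals over submanifolds are with respect to surface measure. We let $\zeta=\zeta_1+i\zeta_2$, where $\zeta_1,\zeta_2$ are independent standard Gaussian vectors. For a real map $F$, let $J_F=\det(F'F'^\top)^{1/2}$.

Extend $p$ to $\mathbb C^D$, and define
$$J(z)=\det\big(p'(z)p'(z)^*\big)^{1/2},\qquad u(z)=\log J(z).$$
Call $p$ *nondegenerate* if $D>b$ and $\inf_{\mathbb C^D}J>0$. In Lemmas 2–5, $p$ is nondegenerate and has degree at most $k$.

By the Cauchy–Binet formula, $J=\|P\|$, where $P$ is the vector of $b\times b$ minors of $p'$. These minors are polynomials of degree at most $N=b(k-1)$. Hence $u$ is plurisubharmonic, is bounded below, and grows at most logarithmically.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $F:\mathbb R^D\to\mathbb R^b$ be a polynomial map of degree at most $k$, with $J_F>0$ everywhere. For all $w$, $c$ and $s>0$,*
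$$\int_{\{F=w\}}\varphi_s(x-c)\ \le\ \left(\frac{k}{\sqrt{2\pi}\,s}\right)^b.$$

*Proof.* By an affine change of variables, assume that $c=0$ and $s=1$. Denote the integral by $S(w)$.

Let $H$ be a $D\times(b+1)$ standard Gaussian matrix, and define $F_H(v)=F(Hv)$ on the unit sphere $\mathbb S^b$. For fixed $v$, the vector $Hv$ is standard Gaussian and independent of the restriction of $H$ to $v^\perp$. So given $Hv$, the quantity $|\det dF_H(v)|$ is distributed as $J_F(Hv)|\det\Gamma|$, where $\Gamma$ is a $b\times b$ standard Gaussian matrix.

The variable $|\det\Gamma|$ is a product of independent $\chi_1,\ldots,\chi_b$ variables, which gives $\operatorname{vol}(\mathbb S^b)\,\mathbb E|\det\Gamma|=2(2\pi)^{b/2}$. For a Borel set $A\subseteq\mathbb R^b$, the coarea formula now yields
$$\mathbb E\int_{\mathbb S^b}\mathbf 1_A(F_H)\,|\det dF_H|=2(2\pi)^{b/2}\,\mathbb E\big[\mathbf 1_A(F(G))J_F(G)\big]=2(2\pi)^{b/2}\int_AS(w)\,dw.$$

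By Bézout's theorem, the system $F(Hv)=w$, $\|v\|^2=1$ has at most $2k^b$ nonsingular solutions. By the area formula, the left side is therefore at most $2k^b\operatorname{vol}(A)$. This proves the bound for almost every $w$. Since $F$ is a submersion, $S$ is lower semicontinuous, so the bound holds for every $w$. ∎

**Lemma 2.** *If $X\sim N(c,s^2I)$, then*
$$h(p(X))\ \ge\ \mathbb Eu(X)-b\log\frac{k}{\sqrt{2\pi}\,s}.$$

*Proof.* Let $f$ be the density of $p(X)$. The coarea formula and Lemma 1 give
$$\mathbb E\big[J(X)f(p(X))\big]=\int f(w)\left(\int_{\{p=w\}}\varphi_s(x-c)\right)dw\le\left(\frac{k}{\sqrt{2\pi}\,s}\right)^b.$$
Take logarithms and apply Jensen's inequality. ∎

**Lemma 3.** *For all $y\in\mathbb R^D$ and $s>0$,*
$$\mathbb Eu(y+G+s\zeta)\ \le\ \mathbb Eu(y+G)+N\operatorname{arcsinh}s.$$

*Proof.* For $\theta=\alpha+i\gamma$, let $z(\theta)=y+G\cos\theta+G'\sin\theta$. Then
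$$z(\theta)=y+\cosh\gamma\,(G\cos\alpha+G'\sin\alpha)+i\sinh\gamma\,(G'\cos\alpha-G\sin\alpha).$$
The two vectors in parentheses are independent standard Gaussians. So for every $\alpha$, the point $z(\theta)$ is distributed as $y+G+(\sinh\gamma)\zeta$.

Put $\omega=e^{i\theta}$, so that $|\omega|=e^{-\gamma}$. Then $Q(\omega)=\omega^NP(z(\theta))$ is a vector of polynomials in $\omega$. Thus $\log\|Q\|=u(z(\theta))-N\gamma$ is subharmonic. For $\gamma>0$, its mean over $|\omega|=e^{-\gamma}$ is at most its mean over $|\omega|=1$. Take $\gamma=\operatorname{arcsinh}s$ and average over $G,G'$. ∎

For $w\in\mathbb R^b$, let $U_w=\{z\in\mathbb C^D:p(z)=w\}$. This is a closed complex submanifold of complex dimension $\nu=D-b$. Part (a) of the next lemma is the heat kernel comparison of [7]; we include its short proof.

**Lemma 4.** *For $x\in\mathbb R^D$ and $s>0$, there are random vectors $Z,Z'\in\mathbb C^D$, with joint law measurable in $x$, such that:*

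*(a) $Z\in U_{p(x)}$, and its density on this manifold is at most $(2\pi s^2)^b\varphi_s(z-x)$.*

*(b) $Z+Z'$ is distributed as $x+s\zeta$.*

*(c) Given $Z$, the law of $Z'$ is invariant under multiplication by $e^{i\alpha}$ for all real $\alpha$. Moreover, $\mathbb E\|\operatorname{Re}Z'\|^2=bs^2$.*

*Proof.* Let $\Pi(z)$ be the orthogonal projection onto $\ker p'(z)$. It is complex-linear, smooth in $z$, and has real rank $2\nu$. Let $B,B'$ be independent standard Brownian motions in $\mathbb R^{2D}$. The equation
$$dZ_t=\Pi(Z_t)\,dB_t,\qquad Z_0=x,$$
has bounded, locally Lipschitz coefficients, so it has a global strong solution. Set
$$Z=Z_{s^2},\qquad Z'=\int_0^{s^2}(I-\Pi(Z_t))\,dB'_t.$$

The covariations of the two stochastic integrals add up to the identity, so Lévy's characterization gives (b). Given $B$, the vector $Z'$ is a Wiener integral of complex-linear projections of real rank $2b$. This gives (c).

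Since $p$ is holomorphic and $\Pi$ is complex-linear, Itô's formula for $p(Z_t)$ has no second-order term. Hence $dp(Z_t)=p'(Z_t)\Pi(Z_t)\,dB_t=0$, and $Z\in U_{p(x)}$.

For the density bound, fix $z_0$ and $\delta>0$. For $t\le s^2$, put $r=s^2+\delta-t$ and
$$\Phi_t(z)=(2\pi r)^{-\nu}e^{-\|z-z_0\|^2/(2r)}.$$
Direct differentiation gives
$$\partial_t\Phi_t+\tfrac12\operatorname{tr}(\Pi\nabla^2\Phi_t)=-\frac{\|(I-\Pi)(z-z_0)\|^2}{2r^2}\,\Phi_t\le0.$$
Thus $\Phi_t(Z_t)$ is a bounded supermartingale, and $\mathbb E\Phi_{s^2}(Z)\le\Phi_0(x)$.

Multiply this inequality by a continuous, compactly supported $f(z_0)\ge0$, and integrate over $z_0\in U_{p(x)}$. As $\delta\to0$, the kernel on the left is an approximate identity on this $2\nu$-dimensional manifold. Fatou's lemma gives
$$\mathbb Ef(Z)\le\int_{U_{p(x)}}f(z_0)\,(2\pi s^2)^{-\nu}e^{-\|z_0-x\|^2/(2s^2)},$$
which is (a). ∎

The next lemma is the key step.

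**Lemma 5.** *Let $X$ be $K$-regular and have a density, and let $W=p(X)$. For all $s>0$,*
$$h(W)\ \le\ \mathbb Eu(X+s\zeta)+I(W;X+s\zeta_1)+b\log(\sqrt{2\pi}\,sk)+\frac{bK^2}{2s^2}.$$

*Proof.* Define densities on $\mathbb C^D$ by
$$g(z)=\mathbb E\varphi_s(z-X),\qquad g_w(z)=\mathbb E[\varphi_s(z-X)\mid W=w],$$
and let $\psi_w=\log(g_w/g)$. We compare the density of $W$ with
$$q(w)=\int_{U_w}\frac gJ,\qquad w\in\mathbb R^b.$$

*The total mass of $q$.* Let $M=p'p'^*$. The real Jacobian of $(\operatorname{Re}p,\operatorname{Im}p)$ is $\det M=J^2$. The Jacobian of $\operatorname{Im}p$ is $\det(\operatorname{Re}M)^{1/2}$. This is at least $J$, because $\operatorname{Re}M=(M+\bar M)/2$ and $\log\det$ is concave.

Hence $\Sigma=\{\operatorname{Im}p=0\}$ is a smooth manifold. By the Schur complement formula, the Jacobian of $\operatorname{Re}p$ restricted to $\Sigma$ is $J^2/J_{\operatorname{Im}p}\le J$. The fibers of this restriction are the sets $U_w$. Apply the coarea formula on $\Sigma$, and then Lemma 1 to $\operatorname{Im}p$, recalling that $g$ is a mixture of Gaussians:
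$$\int_{\mathbb R^b}q\ \le\ \int_\Sigma g\ \le\ \left(\frac{k}{\sqrt{2\pi}\,s}\right)^b.\tag{2}$$

*A lower bound on $q$.* Given $X$, draw $Z,Z'$ from Lemma 4 with $x=X$. By (a), the conditional density of $Z$ on $U_w$, given $W=w$, is at most $(2\pi s^2)^bg_w$. Therefore
$$q(w)\ \ge\ (2\pi s^2)^{-b}\,\mathbb E\big[e^{-u(Z)-\psi_w(Z)}\mid W=w\big].$$
Gibbs' inequality says that $h(W)\le-\mathbb E\log q(W)+\log\int q$. Combining it with Jensen's inequality and (2), we get
$$h(W)\le\mathbb E[u(Z)+\psi_W(Z)]+b\log(\sqrt{2\pi}\,sk).\tag{3}$$

*Replacing $Z$ by $X+s\zeta$.* We have $\psi_w(z)=\Lambda_w(\operatorname{Re}z)-\Lambda(\operatorname{Re}z)$, where
$$\Lambda_w(v)=\log\mathbb E\left[e^{\langle v,X\rangle/s^2-\|X\|^2/(2s^2)}\,\Big|\,W=w\right],$$
and $\Lambda$ is defined in the same way without conditioning. Completing the square and applying Jensen's inequality show that $|\Lambda_w(v)|\le(\|v\|^2+\mathbb E[\|X\|^2\mid W=w])/s^2$, and similarly for $\Lambda$. So all the expectations involving $\psi$ are finite.

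The function $\Lambda_w$ is convex. The Hessian of $\Lambda$ is $s^{-4}$ times the covariance of a tilt of $X$, so it is at most $K^2s^{-4}I$. Convex functions are plurisubharmonic, and therefore so is
$$\Psi_w(z)=u(z)+\psi_w(z)+\frac{K^2}{2s^4}\|\operatorname{Re}z\|^2.$$

Condition on $X$. By (c) and the sub-mean value inequality on the circles $\alpha\mapsto Z+e^{i\alpha}Z'$, we have $\mathbb E\Psi_W(Z)\le\mathbb E\Psi_W(Z+Z')$. Part (c) also gives
$$\mathbb E\|\operatorname{Re}(Z+Z')\|^2=\mathbb E\|\operatorname{Re}Z\|^2+bs^2.$$
Using (b) and averaging over $X$, we conclude that
$$\mathbb E[u(Z)+\psi_W(Z)]\le\mathbb Eu(X+s\zeta)+\mathbb E\psi_W(X+s\zeta)+\frac{bK^2}{2s^2}.$$
Finally, $\mathbb E\psi_W(X+s\zeta)=I(W;X+s\zeta)=I(W;X+s\zeta_1)$. Substituting into (3) completes the proof. ∎

**Lemma 6.** *Let $V$ be $K$-regular and let $t>0$.*

*(a) $V+tG$ is $\sqrt{K^2+t^2}$-regular.*

*(b) For any $W$ jointly distributed with $V$, we have $I(W;V+tG)\le(K^2/t^2)\,I(W;V)$.*

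*Proof.* (a) Tilt the joint law of $V$ and $X=V+tG$ by $e^{\langle a,X\rangle-\lambda\|X\|^2}$, and put $\alpha=1/(1+2\lambda t^2)\le1$. Completing the square shows that $X$ given $V$ becomes $N(\alpha(V+t^2a),\alpha t^2I)$, while $V$ is tilted with parameters $(\alpha a,\alpha\lambda)$. So the covariance of $X$ is at most $(\alpha^2K^2+\alpha t^2)I$.

(b) Let $O_\gamma=\sqrt\gamma\,V+G$. Since $I(W;O_\gamma)=I(V;O_\gamma)-I(V;O_\gamma|W)$, fact (F3) gives
$$I(W;V+tG)=\frac12\int_0^{1/t^2}\mathbb E\big\|\mathbb E[V|O_\gamma,W]-\mathbb E[V|O_\gamma]\big\|^2\,d\gamma.$$
The law of $V$ given $O_\gamma$ is a tilt of its original law. By regularity, its log moment generating function has Hessian at most $K^2I$. So (F2) bounds the integrand by $2K^2I(V;W|O_\gamma)$. This is at most $2K^2I(V;W)$, because $W\to V\to O_\gamma$ is a Markov chain. ∎

### A.2 Proof of Theorem 1

By scaling, assume that $\sigma=1$. We may also assume that $p$ is nondegenerate. Indeed, replace $Y$ by the $\kappa$-regular vector $(Y,0)\in\mathbb R^{D+b}$, and $p$ by $p_\epsilon(x,\eta)=p(x)+\epsilon\eta$. The Jacobian of $p_\epsilon$ is at least $\epsilon^b$ on all of $\mathbb C^{D+b}$. The bound to be proved does not depend on $\epsilon$, so it passes to the limit $\epsilon\to0$ by (F1).

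Let
$$X=Y+G,\qquad W=p(X),\qquad V=X+G',\qquad I^*=I(W;Y,V).$$
Since $I(Y;W)\le I^*$, it suffices to bound $I^*$.

Given $(Y,V)$, the vector $X$ is Gaussian with covariance $I/2$. So Lemma 2 gives
$$h(W|Y,V)\ \ge\ \mathbb Eu(X)-b\log(k/\sqrt\pi).\tag{4}$$
Also $h(W)<\infty$, as $W$ has finite second moments. Hence $I^*=h(W)-h(W|Y,V)$ is finite.

By Lemma 6(a), $X$ is $\sqrt{\kappa^2+1}$-regular and $V$ is $\sqrt{\kappa^2+2}$-regular. Choose $s^2=2\kappa^2+5$. The pair $(W,X+s\zeta_1)$ is distributed as $(W,V+tG'')$, where $t^2=2(\kappa^2+2)$. Lemma 6(b) therefore gives
$$I(W;X+s\zeta_1)\le\tfrac12I(W;V)\le\tfrac12I^*.$$
Now apply Lemma 5, and then Lemma 3 conditionally on $Y$:
$$h(W)\le\mathbb Eu(X)+b(k-1)\operatorname{arcsinh}s+\tfrac12I^*+b\log(\sqrt{2\pi}\,sk)+\tfrac b4.$$
Subtracting (4) cancels the term $\mathbb Eu(X)$, and leaves
$$\tfrac12I^*\le b\left(\log(\sqrt2\,e^{1/4}s)+2\log k+(k-1)\operatorname{arcsinh}s\right).$$
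We have $2\log k\le(k-1)\log4$, and $\operatorname{arcsinh}s\le\log(2.1s)$ because $s^2\ge5$. So the right side is at most $bk\log(8.4s)$, and
$$I^*\le bk\log(142\kappa^2+353)\le bk\big(6+\log(1+\kappa^2)\big).\qquad∎$$

### A.3 Proof of Theorem 2

Let $\Pr_0$ be the distribution with no biased coordinate. The next lemma follows the argument of [20], with mutual information in place of message length. Bounds of this form for $n>1$ are known in the bit model [4, 8].

**Lemma 7.** *Let $\rho\le1/(4n)$. Suppose that each message $W$ is produced from the current clean batch $Y$ by a channel determined by the history. Suppose also that every such channel satisfies $I(Y;W)\le\beta$ under $\Pr_0$. Then any estimate based on $m$ messages satisfies*
$$\frac1d\sum_{j=1}^d{\Pr}_j(\tilde J=j)\le\frac1d+4\sqrt{\frac{mn\rho^2\beta}{d}}.$$

*Proof.* Fix the seed and the history. Let $Y_j\in\{-1,1\}^n$ be the $j$th column of the batch. The likelihood ratio of $\Pr_j$ to $\Pr_0$ on the batch is
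$$L_j=\prod_{l=1}^n(1+2\rho Y_{j,l})\ \ge\ \tfrac12.$$
The likelihood ratio of the message is $1+a_j(W)=\mathbb E_0[L_j|W]$. Since $-\log(1+a)\le-a+a^2$ for $a\ge-1/2$, the divergence $D_{kl}(\Pr_0\|\Pr_j)$ of this message is at most $\mathbb E_0a_j^2$.

Flipping one entry changes $L_j$ by at most $4\rho\sqrt e$. By the bounded differences inequality, $L_j$ is sub-Gaussian with variance proxy $4en\rho^2$. So (F2) gives
$$\mathbb E_0a_j^2\le8en\rho^2\,I(Y_j;W).$$
The columns are independent, so $\sum_jI(Y_j;W)\le I(Y;W)\le\beta$.

By the chain rule, the divergences of the full transcript sum over $j$ to at most $8emn\rho^2\beta$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\Pr_0$ and $\Pr_j$ is at most $\sqrt{4emn\rho^2\beta/d}$. The claim follows because $\sum_j\Pr_0(\tilde J=j)\le1$. ∎

Under $\Pr_0$ the clean batch is $1$-regular. By Theorem 1 we may take $\beta=bk(6+\log(1+\sigma^{-2}))$, which proves Theorem 2. ∎

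### A.4 Proof of Theorem 3

*Packing many coordinates into one number.* Let $a=\lfloor(k-1)/2\rfloor$, and define
$$\chi(t)=\frac{\int_0^t(1-v^2)^a\,dv}{\int_0^1(1-v^2)^a\,dv},\qquad r=\left\lfloor\frac k2\log_2\frac1{3\sqrt\sigma}\right\rfloor+1.$$
The polynomial $\chi$ has degree at most $k$, and its denominator is at least $1/(a+1)$. Hence for $y=\pm1$ and $|t-y|\le\sqrt\sigma$,
$$|\chi(t)-y|\le\tfrac13(3\sqrt\sigma)^{a+1}<2^{-r}.$$
If the constant $c$ is small enough, then $r=\Theta(k\log(1/\sigma))$ and $2re^{-1/(2\sigma)}\le1/4$.

To read up to $r$ coordinates, numbered $1,2,\ldots$, draw independent uniform signs $\xi_i$ and request
$$\sum_i2^{-i}\chi(\xi_ix_i).$$
The possible values of $\sum_i2^{-i}\xi_iy_i$ are at least $2^{1-r}$ apart. Round to the nearest one and undo the signs, obtaining readings $\hat y_i\in\{-1,1\}$. With probability at least $3/4$, all the relevant noise entries are at most $\sqrt\sigma$ in magnitude, and then all the readings are correct.

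If coordinate $i$ is unbiased, then negating both $\xi_i$ and $x_i$ preserves the distribution and the message, but negates $\hat y_i$. Thus $\mathbb E\hat y_i=0$. For the biased coordinate,
$$\mathbb E_j\hat y_j=\mathbb E_0[(1+2\rho y_j)\hat y_j]=2\rho\,\mathbb E_0[y_j\hat y_j]\ge\rho.$$
With $b$ messages, we can read $br$ coordinates of each instance in this way.

*Finding the coordinate.* We use median elimination [9]. In phase $l=1,\ldots,\lceil\log_2d\rceil$, read each surviving coordinate on $n_l=\lceil8(l+4)/\rho^2\rceil$ fresh instances. Keep the half with the highest averages, rounding up.

The biased coordinate is discarded only if its average is at most $\rho/2$, or if at least half of the survivors are unbiased and have averages above $\rho/2$. By Hoeffding's and Markov's inequalities, this has probability at most $3e^{-(l+4)}$. These probabilities sum to less than $0.1$. The total number of instances is
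$$\sum_ln_l\left\lceil\frac{\lceil d/2^{l-1}\rceil}{br}\right\rceil=O\left(\frac1{\rho^2}\left(\frac d{br}+\log^2d\right)\right).\qquad∎$$

### A.5 Proof of Theorem 4

Let $\mathcal H_t$ consist of the seed and $W^1,\ldots,W^{t-1}$. Given $\mathcal H_t$, the map $p_t$ is fixed, and $G^t$ is still an independent standard Gaussian. The conditional law of $Y^t$ is supported in a ball of radius $R$, so it is $R$-regular. Theorem 1 gives
$$I(Y^t;W^t|\mathcal H_t)=O(bk\log(2+R/\sigma)).$$

Apply (F5) with fresh public randomness $S_t$. Party $t$ then generates $W^t$ with the correct law given $(Y^t,\mathcal H_t)$, and sends it using a prefix code for its law given $(\mathcal H_t,S_t)$. The expected length is $O(bk\log(2+R/\sigma))$.

In both protocols, $W^t$ is independent of the other clean batches given $(Y^t,\mathcal H_t)$. By induction on $t$, the joint law of the clean batches, the seed and the messages is the same in both. ∎

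### A.6 Proof of Theorem 5 and Equation (1)

We first make the instances bounded. Take $n=1$ and $\sigma^{-2}=2\log(4d)$. The event $E=\{\|\sigma G\|_\infty\le1\}$ has probability at least $1/2$ and is independent of $y$. Let $x=(y+\sigma G)/2$, with $G$ conditioned on $E$. Then $x\in[-1,1]^d$, and its mean under $\Pr_j$ is $\rho e_j$.

For any message $W$ computed from the unconditioned instance,
$$\tfrac12I(y;W\mid E)\le I(y;W\mid\mathbf 1_E)\le I(y;W)+\log2.$$
By Theorem 1, Lemma 7 therefore applies to the bounded instances with some $\beta=O(bk\log\log(4d))$. Choose
$$\rho=\min\left\{\tfrac14,\ \tfrac1{16}\sqrt{d/(T\beta)}\right\}.$$
Then any estimate based on at most $T$ messages is wrong with probability at least $1/4$, on average over $j$.

For Theorem 5, let $\ell_t=(\mathbf 1-x_t)/2$. Each action $i_t$ is such an estimate, and a wrong action costs $\rho/2$ in expectation. So for some $j$, the regret is at least $T\rho/8$.

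For (1), use the same construction in dimension $d^2$ with $T=m$, and let $Z=-x$. If the biased entry is $(i,j)$, then the error of $(w,v)$ is $\rho(1-w_iv_j)$. An entry drawn from the distribution $w\otimes v$ is an estimate of $(i,j)$, which is correct with probability $w_iv_j$. So for some biased entry, the expected error is at least $\rho/4$. ∎

### A.7 Proof of Theorem 6

We use Theorem 5 of [8]. For correlation $\tau'$ and a numerical constant $C'$, it states the following. Suppose that
$$n\ge C'd^6,\qquad \tau'\le\frac1{C'\sqrt{n\log d}\,\log(dmn/\tau')}.$$
Then any randomized protocol with $m$ parties and $n$ instances per party, which identifies every pair with error at most $1/6$, has worst-case communication of at least
$$\frac{d^2}{C'\,n\tau'^2\log^2(dmn/\tau')\,\log(d/(n\tau'^2))}\ \text{ bits}.$$

Write each of our instances as $y+G/\sqrt2$. Then $\sqrt2\,y$ is an instance of the same problem with $\tau'=2\tau$. For large enough $C$, it satisfies the conditions above.

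Draw the pair uniformly, and replace any clean batch of norm above $R=\sqrt{50mnd}$ by zero. Since $\mathbb E\|Y^t\|^2=nd/2$, this changes the data with probability at most $0.01$. Apply Theorem 4, and abort if the total length exceeds $20$ times its expectation. The resulting protocol works on the clean data, sends $O(mbkL)$ bits, and has average error at most $0.1+0.01+0.05<1/6$.

A public random permutation of the coordinates makes the error the same for every pair. By Carathéodory's theorem, a mixture of at most $\binom d2+1$ public seeds achieves the same errors. The first party can draw one of these seeds and announce it with $O(\log d)$ bits, so private randomness suffices. The cited bound now gives
$$mbkL=\Omega\left(\frac{d^2}{n\tau^2L^3}\right).\qquad∎$$

### A.8 Proof of Theorem 7

We remove the noise by iteration, and then store the data in the digits of one register, as in [21].

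Let $f(t)=(5t^3-3t^5)/2$. It fixes each $y\in\{-1,0,1\}$, and $f'(t)=\frac{15}2t^2(1-t^2)$. It follows that
$$|f(t)-y|\le10|t-y|^2\quad\text{whenever }|t-y|\le1/20.$$
So $M=\lceil\log_2(2dm)\rceil$ iterations reduce the error to at most $2^{-2^M}/10\le4^{-dm}/10$.

Keep vectors $v_0,\ldots,v_M\in\mathbb R^d$ and a scalar $A$, all initially zero. On receiving $x_t$, update them simultaneously by
$$v_0\leftarrow x_t,\qquad v_l\leftarrow f(v_{l-1})\ \ (1\le l\le M),\qquad A\leftarrow A+\sum_{j=1}^d3^{-((t-1)d+j)}v_{M,j},$$
where $f$ acts coordinatewise.

At the end, $A$ is at distance less than $3^{-dm}/2$ from a sum $\sum_{i=1}^{dm}3^{-i}\epsilon_i$. The digits $\epsilon_i\in\{-1,0,1\}$ list some initial zeros, followed by the clean instances that have left $v_M$. Distinct digit strings give sums at least $3^{-dm}$ apart, so $A$ determines the digits. The remaining instances are recovered by rounding $v_0,\ldots,v_M$. ∎

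## B Standard Results

**(F1) Lower semicontinuity.** If $(Y,W_\epsilon)$ converges in distribution to $(Y,W)$, then $I(Y;W)\le\liminf I(Y;W_\epsilon)$.

**(F2) Change of mean.** Suppose that $\log\mathbb E_\mu e^{\langle a,V-\mathbb E_\mu V\rangle}\le K^2\|a\|^2/2$ for all $a$. Then every distribution $\mu'$ satisfies
$$\|\mathbb E_{\mu'}V-\mathbb E_\mu V\|^2\le2K^2D_{kl}(\mu'\|\mu).$$
This follows from the Donsker–Varadhan formula by optimizing over $a$.

**(F3) Information and mean square error** [11]. If $\mathbb E\|V\|^2<\infty$ and $O_\gamma=\sqrt\gamma\,V+G$, then
$$I(V;O_\gamma)=\frac12\int_0^\gamma\mathbb E\big\|V-\mathbb E[V|O_r]\big\|^2\,dr.$$

**(F4) Coarea formula.** For a smooth map $F$ from a Riemannian manifold $\mathcal M$ of dimension at least $b$ to $\mathbb R^b$, and measurable $f\ge0$,
$$\int_{\mathcal M}fJ_F=\int_{\mathbb R^b}\left(\int_{\{F=w\}}f\right)dw.$$
When $\mathcal M$ has dimension $b$, the inner integral is a sum, and this is the area formula.

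**(F5) Strong functional representation** [17, Theorem 1 and Eq. (2)]. Measure information in bits, and suppose that $I=I(Y;W|\mathcal H)$ is finite. Then $W$ can be represented as a function of $(Y,\mathcal H,S)$, where $S$ is independent of $(Y,\mathcal H)$ and
$$H(W|\mathcal H,S)\le I+\log_2(I+1)+4.$$
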